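# Continuous-Time Adam Need Not Converge on Polynomials: A State-Space Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti and Chopra modeled Generalized AdaGrad (G-AdaGrad) and Adam by ordinary differential equations. Their theorems state that the gradient tends to zero along both models. For real-analytic objectives, Łojasiewicz's inequality usually upgrades such a statement to convergence of every bounded trajectory. We show that this upgrade is impossible for Adam. For every pair of decay rates with $\lambda_2<2\lambda_1$, which covers their whole parameter range, we construct a non-negative polynomial on $\mathbb R^5$ and an open set of initial conditions from which Adam is bounded and has no limit. The loss tends to its global minimum at a polynomial rate, while the length of the trajectory grows linearly in time, which is the fastest possible order. The cause is a stable oscillation that Adam excites through its own second moment estimates. In contrast, on every analytic objective, bounded trajectories of G-AdaGrad converge, and those of RMSprop converge exponentially.

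## 1 Introduction

We study adaptive gradient methods for the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is non-negative and real-analytic, and exact gradients are available. Our question is whether the estimate $x(t)$ produced by such a method settles at a point.

AdaGrad [2] divides each gradient coordinate by the square root of its accumulated squares. RMSprop replaces the accumulated sum by a moving average. Adam [3] also replaces the gradient by a moving average. Chakrabarti and Chopra [1] gave state-space models of Adam and of a generalization of AdaGrad. Their theorems conclude that $\nabla f(x(t))\to0$, which they describe as convergence to a critical point. Their Adam model has no regularizer $\varepsilon$ in the denominator. It avoids division by zero through a positive initial second moment, which is later forgotten.

A vanishing gradient does not by itself make $x(t)$ converge, but analyticity normally closes the gap. It does so for bounded trajectories of gradient flow [4], of descent methods satisfying an angle condition [5], and of the heavy ball equation [6]. Barakat and Bianchi [7] proved convergence to a single point for a continuous-time Adam under a Łojasiewicz inequality. They assume $\varepsilon>0$ and a strictly positive second moment of the gradient. Related discrete-time theorems appear in [8, 9]. For $\varepsilon=0$, Bai et al. [10] proved that discrete-time Adam and RMSprop converge locally at an exponential rate to degenerate analytic minima in dimension one, for suitable parameters. These results suggest that the Adam model of [1] should converge on analytic objectives. We show that it need not.

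Earlier non-convergence examples use ingredients that are absent here. Those in [11, 12] use time-varying losses. The cycles in [13, 14] come from a positive step-size. Wang and Ning [15] give a polynomial example for continuous-time AdamW with positive weight decay. Besançon and Le [16] give an example for AdaGrad on a non-analytic "Mexican hat" function, of the kind on which gradient flow also fails.

Our tools are classical: first-order averaging [17], resonant three-wave interactions with nonlinear frequency shifts [18], and high-gain stabilization of a system with stable zero dynamics [19]. The new observation is that Adam's second moment estimates can sustain such an interaction against the damping of its momentum.

### 1.1 Summary of Our Contributions

- For all $\lambda_2<2\lambda_1$, we construct a polynomial on which the Adam model of [1] has bounded trajectories with no limit (Theorem 2). Their length up to time $t$ is $\Theta(t)$, and their optimality gap is $\Theta(t^{-20})$.
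- We show that both of Adam's moving averages matter. Bounded trajectories of G-AdaGrad and RMSprop have finite length on every analytic objective, and RMSprop converges exponentially (Theorem 1).

Our results differ from the existing ones in the following respects.

1. The counterexample uses one fixed polynomial and exact gradients, unlike [11, 12, 16].
2. It needs neither discretization error nor weight decay, unlike [13, 14, 15].
3. It covers every parameter pair allowed in [1], keeps the bias correction, and holds for an open set of initial conditions with zero initial momentum.
4. It shows that theorems such as the one in [7] cannot be extended to an unregularized denominator.
5. In continuous time, the exponential convergence found in [10] extends to all dimensions for RMSprop, but not for Adam.

## 2 Continuous-Time Generalized AdaGrad and RMSprop

This section treats the two methods without momentum. They serve as the comparison for Adam.

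**Assumption 1.** The function $f:\mathbb R^d\to[0,\infty)$ is real-analytic.

We use Łojasiewicz's inequality [4] in the following form, obtained from the local form by a finite covering. If $f$ equals a constant $f_\infty$ on a compact set, then there are $c_0>0$ and $\theta\in(1/2,1)$ such that, near that set,
$$\|\nabla f(x)\|\ge c_0|f(x)-f_\infty|^\theta.\tag{2}$$

### 2.1 Description of Generalized AdaGrad and RMSprop

G-AdaGrad [1] with exponent $\gamma\in(0,1)$ is the system
$$\dot x_{ci}=(\nabla_if(x))^2,\qquad \dot x_i=-\nabla_if(x)/x_{ci}^{\gamma},\qquad x_{ci}(0)>0.\tag{3}$$
RMSprop with decay rate $b>0$ is the system
$$\dot v_i=b\big((\nabla_if(x))^2-v_i\big),\qquad \dot x_i=-\nabla_if(x)/\sqrt{v_i},\qquad v_i(0)>0.\tag{4}$$

### 2.2 Convergence of Generalized AdaGrad and RMSprop

**Theorem 1.** *Under Assumption 1, every bounded trajectory $x(t)$ of (3) or (4) has finite length, and hence a limit $x_\infty$. For (4), if $\theta$ is an exponent in (2) for the set of limit points, then*
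$$\|x(t)-x_\infty\|=O\Big(\exp\Big(-\frac{b(1-\theta)}{2(2\theta-1)}\,t\Big)\Big).$$

*Proof.* In both systems $f(x(t))$ is non-increasing, with some limit $f_\infty$. Put $\Delta(t)=f(x(t))-f_\infty$. If $\Delta$ vanishes at a finite time, then $x$ is constant afterwards. So assume $\Delta>0$, and take $t$ large enough for (2) to apply.

For (3), the quantity $f(x)+\sum_i x_{ci}^{1-\gamma}/(1-\gamma)$ is conserved, as observed in [1]. Each $x_{ci}$ therefore stays between two positive constants, and $\|\nabla f\|\,\|\dot x\|\le -C\dot\Delta$. By (2), $\|\dot x\|\le-C'\frac{d}{dt}\Delta^{1-\theta}$, so the length is finite. This is the standard argument of [4, 5].

For (4), let $N=\sum_i\sqrt{v_i}$ and $\kappa=2\theta-1\in(0,1)$. Then
$$\dot N=-\tfrac b2(N+\dot\Delta),\qquad -\dot\Delta\ge\|\nabla f\|^2/N,\qquad \tfrac{d}{dt}\Delta^{-\kappa}\ge\kappa c_0^2/N.$$
Since $\dot N\ge-bN/2$, we have $N\le e^{b/2}N(t)$ on $[t-1,t]$. Integrating the last inequality over this interval gives $\Delta^\kappa\le CN$.

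The function $\Phi=\Delta+2N/b$ satisfies $\dot\Phi=-N$. As $\Delta\le CN$, both $\Phi$ and $\Delta$ decay exponentially. Moreover,
$$\dot\Phi=-\tfrac b2(\Phi-\Delta)\le-\tfrac b2\big(1-C\Delta^{1-\kappa}\big)\Phi,$$
and $\Delta^{1-\kappa}$ is integrable. Hence $N=O(e^{-bt/2})$ and $\Delta=O(e^{-bt/(2\kappa)})$.

Finally, $v_i(t)\ge v_i(0)e^{-bt}$ gives $\|\dot x\|^2\le-Ce^{bt/2}\dot\Delta$. By the Cauchy–Schwarz inequality, the length on $[t,t+1]$ is $O(e^{-b(1/\kappa-1)t/4})$. Summing over unit intervals proves the claim. ∎

For $f(x)=x^k$ with $k\ge4$ even, the rate is $b/(2(k-2))$. This is the continuous-time counterpart of the rate in [10].

## 3 Continuous-Time Adam

In this section we show that the conclusion of Theorem 1 fails once momentum is added.

### 3.1 Description of Adam and of the Objective

We write $a=\lambda_1$ and $b=\lambda_2$, both in $(0,1)$. For $t\ge1$, the Adam model of [1] is
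$$\dot\mu_i=a(\nabla_if(x)-\mu_i),\qquad \dot v_i=b\big((\nabla_if(x))^2-v_i\big),\qquad \dot x_i=-\frac{\mu_i}{\alpha(t)\sqrt{v_i}},\tag{5}$$
with $\mu(1)=0$, $v_i(1)>0$ and bias correction
$$\alpha(t)=\frac{1-(1-a)^t}{\sqrt{1-(1-b)^t}}.$$
We use only that $\alpha$ is smooth and positive, with $\alpha\to1$ and $\dot\alpha\to0$.

The theorem of [1] assumes $b<a$. We assume only $b<2a$, the continuous-time form of the usual condition $\beta_1<\sqrt{\beta_2}$. It gives the familiar bound on the speed. Indeed, with $h=\mu_i\nabla_if/v_i$,
$$\frac{d}{dt}\frac{\mu_i^2}{v_i}=-(2a-b)\frac{\mu_i^2}{v_i}+2ah-bh^2\le-(2a-b)\frac{\mu_i^2}{v_i}+\frac{a^2}{b}.\tag{6}$$
So every trajectory has length $O(t)$ up to time $t$.

We now take $d=5$. Let
$$e_0=(1,1,1,1),\quad e_1=(1,1,-1,-1),\quad e_2=(1,-1,1,-1),\quad e_3=(1,-1,-1,1).$$
Throughout, $(k,l,m)$ is a permutation of $(1,2,3)$, and unmarked sums over $k$ run from 1 to 3. Under entrywise multiplication, $e_k^2=e_0$ and $e_le_m=e_k$. Introduce the linear coordinates
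$$(x_1,\dots,x_4)=ze_0+\sum_k y_ke_k,\qquad x_5=\xi.$$
Set $n=(n_1,n_2,n_3)=(-2,-3,5)$, so that $n_1+n_2+n_3=0$ and $3n_1=2n_2$. Define
$$G_k=\frac{n_k^2y_k}{az^6},\qquad \eta=G_1^3G_2^2,\qquad U(G)=p_0G_1G_2G_3+\sum_k n_k^{-3}\Big(p_kG_k^2-\tfrac23\Lambda G_k^4\Big),$$
and
$$f_0=\frac{z^{40}}{10c}\big(c+20az^5U(G)\big)^2+2az^{42}\sum_k\frac{G_k^2}{n_k^2}+\frac{z^{60}}{2}(\xi-\eta)^2.\tag{7}$$
The constants $c>0$, $\Lambda>0$ and $p_0,\dots,p_3$ are chosen below.

Since $z^{25}U$, $z^{21}G_k$ and $z^{30}\eta$ are polynomials in $x$, the function $f_0$ is a sum of squares of polynomials. It is positive for $z\ne0$ and vanishes on the $\xi$-axis. Our objective will be a positive multiple of
$$f=f_0\,(1+z^{24}r)^2,\tag{8}$$
where $r$ is a polynomial whose only purpose is to accommodate the initial condition.

Informally, $z$ slides towards zero while $y_1,y_2,y_3$ oscillate rapidly with frequencies in the ratio $2:3:5$. The sliding sustains the oscillations. The oscillations keep $v$ large, which keeps the sliding slow. The signal $\eta$ contains a slow beat, and $\xi$ responds to it at a speed of order one because Adam normalizes away the small factor $z^{60}$.

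### 3.2 Non-Convergence of Adam

**Theorem 2.** *Let $\lambda_1,\lambda_2\in(0,1)$ satisfy $\lambda_2<2\lambda_1$, and let $v_*>0$. There are a polynomial $f$ on $\mathbb R^5$, which is a sum of squares with $\min f=0$, a point $\bar x\in\mathbb R^5$, and a neighborhood $\mathcal O$ of $(\bar x,(v_*,\dots,v_*))$ with the following property. For every solution of (5) with $\mu(1)=0$ and $(x(1),v(1))\in\mathcal O$, the estimate $x(t)$ stays in a fixed ball for all $t\ge1$, and*
$$\lim_{t\to\infty}t^{20}f(x(t))\in(0,\infty),\qquad \liminf_{t\to\infty}\ \operatorname{diam}\,x([t,t+1])>0.\tag{9}$$
*In particular, $x(t)$ has no limit, and its length up to time $t$ is $\Theta(t)$.*

*Proof.* We rescale and average the equations, make an equilibrium of the averaged system stable, and show that the true system is trapped near it. We then prove (9) and arrange the initial condition.

**Step 1: Rescaled equations.** For $z>0$, write
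$$(\mu_1,\dots,\mu_4)=z^{39}\sum_{k=0}^3P_ke_k,\qquad (v_1,\dots,v_4)=z^{72}\Big(Ve_0+z^3\sum_kW_ke_k\Big),\qquad \mu_5=z^{60}Q,$$
and put
$$\omega=V^{-1/4},\qquad \Omega=\omega/\sqrt\alpha,\qquad S_k=n_k\Omega P_k/a,\qquad \delta=z^2+|\alpha-1|+|\dot\alpha|.$$
The $O(\cdot)$ terms below are uniform under three conditions: $(G,S,P_0,V,V^{-1},W,\xi,Q)$ ranges over a fixed bounded set, $\delta$ is small, and $|r|,\|\nabla r\|\le1$ at the current point.

The first four components of $\nabla f$ form the vector $\sum_{k=0}^3g_ke_k$, where $g_0=\frac14\partial_zf$ and $g_k=\frac14\partial_{y_k}f$. From (7) and (8), with $\partial_kU=\partial U/\partial G_k$,
$$g_0=z^{39}\big(c+O(z^2)\big),\quad g_k=z^{36}\big(G_k+z^3n_k^2\partial_kU+O(z^8)\big),\quad \partial_\xi f=z^{60}\big(\xi-\eta+O(z^4)\big).$$
The entrywise square of $\sum_{k=0}^3 g_ke_k$ has $e_0$-component $\sum_{k=0}^3g_k^2$ and $e_k$-component $2(g_0g_k+g_lg_m)$. Expanding $v^{-1/2}$ in (5) gives
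$$\dot z=-z^3\Omega^2\big(P_0+O(z^3)\big),\tag{10}$$
$$\dot y_k=-z^3\Omega^2\Big(P_k-\frac{z^3}{2V}(P_0W_k+P_lW_m+P_mW_l)+O(z^6)\Big).$$
Thus $\dot z/z=O(z^2)$, and differentiating the scale factors produces only $O(\delta)$ terms. Up to additive errors $O(\delta)$, system (5) becomes
$$\begin{aligned}
\dot G_k&=-z^{-3}n_k\Omega S_k+F_k(W), & \dot S_k&=z^{-3}n_k\Omega G_k+H_k,\\
\dot V&=b(\|G\|^2-V), & \dot P_0&=a(c-P_0),
\end{aligned}\tag{11}$$
$$\dot W_k=2bz^{-3}G_lG_m+2b\big(cG_k+n_m^2G_l\partial_mU+n_l^2G_m\partial_lU\big)-bW_k,\tag{12}$$
$$\dot Q=a(\xi-\eta-Q).\tag{13}$$
Here
$$F_k(W)=\frac{n_k^2\omega}{2V}\Big(\frac{\omega P_0}{a}W_k+\frac{S_lW_m}{n_l}+\frac{S_mW_l}{n_m}\Big),\qquad H_k=n_k^3\omega\,\partial_kU-\Big(a-\frac b4+\frac{b\|G\|^2}{4V}\Big)S_k.$$
The formula for $H_k$ uses $\dot\Omega/\Omega=-\dot V/(4V)+O(\delta)$.

To remove the singular term in (12), define
$$T_k=\frac{n_lS_lG_m-n_mS_mG_l}{n_l^2-n_m^2},\qquad w_k=W_k-\frac{2b}{\Omega}T_k.$$
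The derivative of $T_k$ along the rotation $\dot G_j=-n_jS_j$, $\dot S_j=n_jG_j$ is $G_lG_m$. Hence the terms of order $z^{-3}$ cancel in $\dot w_k$, and
$$\dot w_k=-bw_k-\frac{2b}{\omega}\Big(F_l(w)\frac{\partial T_k}{\partial G_l}+F_m(w)\frac{\partial T_k}{\partial G_m}\Big)+E_k+O(\delta).\tag{14}$$
The term $E_k$ is a polynomial in $(G,S)$ with coefficients smooth in $(V,P_0)$, and it does not depend on $w$. We also have
$$F_k(W)=F_k(w)+\frac{bn_k^2}{V}\Big(\frac{\omega P_0}{a}T_k+\frac{S_lT_m}{n_l}+\frac{S_mT_l}{n_m}\Big)+O(\delta).\tag{15}$$

**Step 2: Averaging.** Write $G_k+iS_k=\sqrt{s_k}\,e^{i\phi_k}$, and assume that the $s_k$ are bounded away from zero. By (11),
$$\dot s_k=2\big(G_kF_k(W)+S_kH_k\big)+O(\delta),\qquad \dot\phi_k=z^{-3}n_k\Omega+\frac{G_kH_k-S_kF_k(W)}{s_k}+O(\delta).\tag{16}$$
The variables $I=(s,V,P_0,w)$ have bounded derivatives. For a trigonometric polynomial $A=\sum_{j\in\mathbb Z^3}A_j(I)e^{ij\cdot\phi}$ with smooth coefficients, set
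$$\langle A\rangle=\sum_{j\cdot n=0}A_je^{ij\cdot\phi},\qquad \tilde A=\sum_{j\cdot n\ne0}\frac{A_je^{ij\cdot\phi}}{i\,j\cdot n}.$$
Differentiation gives
$$A=\langle A\rangle+\frac{d}{dt}\Big(\frac{z^3}{\Omega}\tilde A\Big)+O(z^3).\tag{17}$$

The integer solutions of $j\cdot n=0$ are generated by $(1,1,1)$ and $(3,-2,0)$. Those with $\|j\|_1\le4$ are $0$ and $\pm(1,1,1)$. Put
$$\psi=\phi_1+\phi_2+\phi_3,\qquad \varrho=\sqrt{s_1s_2s_3},\qquad \Sigma=s_1+s_2+s_3,\qquad \kappa_{kl}=\frac{n_k^2}{n_k^2-n_l^2}.$$
For monomials in $(G,S)$ of degree 1, 2 or 4, the operation $\langle\cdot\rangle$ is therefore the ordinary average over the three angles. In degree 3,
$$\langle G_1G_2G_3\rangle=\tfrac14\varrho\cos\psi,\qquad \langle S_kG_lG_m\rangle=\tfrac14\varrho\sin\psi,\qquad \langle S_kS_lG_m\rangle=-\tfrac14\varrho\cos\psi.$$
It follows that $\langle G_kF_k(w)\rangle=\langle S_kF_k(w)\rangle=\langle S_kS_lT_m\rangle=0$, and
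$$\langle G_kT_k\rangle=-\frac{\varrho\sin\psi}{4n_k},\qquad \langle S_kT_k\rangle=\frac{\varrho\cos\psi}{4n_k},\qquad \langle G_kS_lT_m\rangle=-\frac{n_ls_ks_l}{4(n_k^2-n_l^2)},$$
$$\langle S_k^2\|G\|^2\rangle=\frac{s_k^2}{8}+\frac{s_k(s_l+s_m)}{4},\qquad \langle G_k^4\rangle=\frac38s_k^2.$$

Substitute these values into (15) and (16). The non-singular part of $\dot\phi_k$ has average $B_k$, and the averaged system for $u=(s,V,P_0,\psi)$ is
$$\dot s_k=-\Gamma_ks_k+C_k\varrho\sin\psi,\quad \dot V=b\Big(\frac\Sigma2-V\Big),\quad \dot P_0=a(c-P_0),\quad \dot\psi=\sum_kB_k,\tag{18}$$
where
$$\Gamma_k=a-\frac b4+\frac bV\Big(\frac\Sigma8-\frac{s_k}{16}+\frac{\kappa_{kl}s_l+\kappa_{km}s_m}{2}\Big),$$
$$C_k=\frac\omega2\Big(p_0n_k^3-\frac{bP_0}{aV}n_k\Big),\qquad B_k=\frac{C_k\varrho\cos\psi}{2s_k}+\omega(p_k-\Lambda s_k).$$
The variable $w$ does not appear in (18).

Since $\langle F_l(w)\,\partial T_k/\partial G_l\rangle=-\omega\kappa_{lm}s_mw_k/(4V)$, the average of (14) is
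$$\dot w_k=-b\nu_kw_k+\langle E_k\rangle,\qquad \nu_k=1-\frac{\kappa_{lm}s_m+\kappa_{ml}s_l}{2V}.\tag{19}$$

**Step 3: A stable equilibrium.** We choose the constants in (7) so that (18) has an exponentially stable equilibrium $u^*=(s^*,1,c,\pi/4)$ at which
$$s_k>0,\qquad \Sigma=2,\qquad \nu_k>0,\qquad (B_1,B_2,B_3)=(1,1,-2).\tag{20}$$

*Choice of $s^*$.* Fix $V=1$, let $\mathbf 1=(1,1,1)^T$, and define the following functions of $s$:
$$D=\sum_k\Gamma_ks_k,\qquad q_k=\frac{\Gamma_ks_k}{D},\qquad L_{kj}=\frac{\partial(\Gamma_ks_k)}{\partial s_j},\qquad \Pi=\mathrm{Id}-q\mathbf 1^T.$$
Let $Z$ be the restriction of $\Pi L$ to the plane $\mathbf 1^\perp$, which $\Pi L$ preserves. We look for a positive $s^*$ with $\Sigma=2$ such that all $\Gamma_k$ and $\nu_k$ are positive, the eigenvalues of $Z$ have positive real parts, and
$$8\Gamma_1s_1-7\Gamma_2s_2-\Gamma_3s_3=0.\tag{21}$$

Consider first the segment $s_2=0$, $s_3=2-s_1$, $\frac15\le s_1\le1$. On it,
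$$\Gamma_1=a-b\Big(\frac{s_1}{16}+\frac{2s_3}{21}\Big),\quad \Gamma_2=a+b\Big(\frac{9s_1}{10}-\frac{9s_3}{32}\Big),\quad \Gamma_3=a+b\Big(\frac{25s_1}{42}-\frac{s_3}{16}\Big).$$
The three brackets lie in $(0,\frac14)$, $(-\frac12,1)$ and $(0,1)$, respectively. Since $b<2a$,
$$a/2<\Gamma_1<a,\qquad \Gamma_2>0,\qquad a<\Gamma_3<3a.$$
Also $\nu_1\ge1$, $\nu_2\ge\frac{17}{42}$ and $\nu_3\ge\frac1{10}$.

The left side of (21) is negative at $s_1=\frac15$ and positive at $s_1=1$. Its derivative along the segment is
$$\lambda=8\Gamma_1+8bs_1\Big(\frac2{21}-\frac1{16}\Big)+\Gamma_3-bs_3\Big(\frac{25}{42}+\frac1{16}\Big)>4a+a-4a>0.$$
So (21) has a simple root on the segment.

At this root, $q=(\frac19,0,\frac89)$ and the second row of $L$ is $(0,\Gamma_2,0)$. Hence $(1,0,-1)$ is an eigenvector of $Z$ with eigenvalue $\lambda/9$, and the other eigenvalue is $\Gamma_2$. Both are positive. By the implicit function theorem, (21) has nearby solutions with $\Sigma=2$ and $s_2>0$. The strict conditions persist, and we fix one such solution as $s^*$.

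*Choice of the constants.* At $V=1$ and $P_0=c$, with $\tilde c=bc/a$,
$$2(C_1,C_2,C_3)=(2\tilde c-8p_0,\ 3\tilde c-27p_0,\ 125p_0-5\tilde c).$$
As $(\tilde c,p_0)$ varies, this covers the plane $8C_1=7C_2+C_3$, and $\tilde c=\frac{25}{24}C_2+\frac9{40}C_3$. By (21), we can therefore choose $c>0$ and $p_0$ so that $C_k\varrho\sin(\pi/4)=\Gamma_ks_k$ at $s^*$ for all $k$.

For each $\Lambda$, choose $p_1,p_2,p_3$ so that $B(u^*)=(1,1,-2)$. Then $u^*$ is an equilibrium satisfying (20), and
$$\dot\psi=\frac{\varrho\cos\psi}{2}\sum_k\frac{C_k}{s_k}+\omega\big(\bar p-\Lambda(\Sigma-2)\big),$$
where $\bar p=-\frac12\sum_k\Gamma_k(u^*)$ is independent of $\Lambda$.

*Stability for large $\Lambda$.* The equation for $P_0$ is autonomous and contributes the eigenvalue $-a$. So we may fix $P_0=c$. Replace $\psi$ by the coordinate $\zeta=\log(\varrho\sin\psi)$, shifted to vanish at $u^*$. Then
$$\dot\zeta=-\frac12\sum_k\Gamma_k+\frac{\varrho\sin\psi}{2}\sum_k\frac{C_k}{s_k}+\dot\psi\cot\psi.$$
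At $u^*$, the derivative of the right side with respect to $\psi$, at fixed $(s,V)$, is zero. With $s'=s-s^*$, $V'=V-1$ and $\sigma=\mathbf 1^Ts'$, the linearization is
$$\dot s'=-Ls'+Dq\,\zeta+(*)V',\qquad \dot V'=b\Big(\frac\sigma2-V'\Big),\qquad \dot\zeta=-\Lambda\sigma+(*)s'+(*)V'.$$
The coefficients marked $(*)$ do not depend on $\Lambda$.

In the coordinates $(\Pi s',V',\sigma,\zeta)$, the variable $\zeta$ enters only the equation for $\sigma$, with coefficient $D>0$. The characteristic polynomial is therefore
$$\mathcal P(X)+\Lambda D\,(X+b)\det(X+Z),$$
where $\mathcal P$ is monic of degree five and independent of $\Lambda$.

As $\Lambda\to\infty$, three roots tend to $-b$ and to the eigenvalues of $-Z$. The other two form a conjugate pair $\pm i\sqrt{\Lambda D}\,(1+o(1))$. The trace of the linearization is $-\operatorname{tr}Z-b-\mathbf 1^TLq$. So the real part of this pair tends to $-\frac12\mathbf 1^TLq=-\frac12\,q\cdot\nabla D$. Since $\kappa_{kl}+\kappa_{lk}=1$,
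$$D=\Big(a-\frac b4\Big)\Sigma+\frac b{16}\sum_ks_k^2+\frac{3b}4\sum_{k<l}s_ks_l.$$
All partial derivatives of $D$ are positive, so the limit is negative. We fix $\Lambda$ so large that all eigenvalues have negative real parts. This determines $f_0$.

**Step 4: A trapping region.** Let $\bar A$ be the vector field in (18). Lyapunov's theorem gives an inner product, with norm $|\cdot|_*$, and constants $\rho_0,\gamma_0>0$ such that
$$(u-u^*,\bar A(u))_*\le-\gamma_0|u-u^*|_*^2\qquad\text{for }|u-u^*|_*\le3\rho_0.$$
Shrink $\rho_0$ so that $s_k,V,P_0,\nu_k$ are positive on this closed ball. Choose $M$ and $K_1$ such that, on the ball and for all angles,
$$|\langle E_k\rangle|\le b\nu_kM,\qquad |2bT_k|\le M/2,\qquad |\eta|\le K_1.$$
Put $K_2=2\max\{1,a/\sqrt{b(2a-b)}\}$ and $R=2+K_1+K_2/a$.

Let $\mathcal B$ be the open set of $(t,x,\mu,v)$, with $v>0$, defined by
$$t>t_0,\quad 0<z<z_0,\quad |u-u^*|_*<\rho_0,\quad |w_k|<M,\quad |\xi|<1,\quad |Q|<1,\quad \mu_5^2<v_5.$$
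Here $t_0$ is large and $z_0$ is small, as required below and independently of $r$. Suppose that a solution enters $\mathcal B$ with $z\le z_1$, and that
$$|r|\le1,\quad\|\nabla r\|\le1\qquad\text{on }\{0\le z\le z_1,\ |y_k|\le1,\ |\xi|\le3R\}.\tag{22}$$
We claim that, from then on, it satisfies
$$|u-u^*|_*<2\rho_0,\qquad |w_k|<2M,\qquad |\xi|<3R,\qquad |Q|<3R.\tag{23}$$

While (23) holds, (10) shows that $z$ decreases and cannot reach zero in finite time. Steps 1 and 2 then apply, with $\delta\le\delta_0$, where $\delta_0$ can be made arbitrarily small through $t_0$ and $z_0$. By (17), there are corrected variables $\hat u=u+O(z^3)$ and $\hat w=w+O(z^3)$ such that
$$\dot{\hat u}=\bar A(\hat u)+O(\delta),\qquad \dot{\hat w}_k=-b\nu_k\hat w_k+\langle E_k\rangle+O(\delta).\tag{24}$$
Consequently $|u-u^*|_*\le\rho_0+O(\delta_0)$ and $|w_k|\le M+O(\delta_0)$.

By (6) and $\alpha\ge\frac12$, we have $|\dot\xi|\le K_2$. By (13),
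$$\tfrac{d}{dt}(Q-\xi)=-a(Q-\xi)-a\eta-\dot\xi+O(\delta),$$
so $|Q-\xi|\le R$. The sign of $\dot\xi$ is that of $-Q$, so $|\xi|$ decreases whenever $|\xi|>R$. Thus $|\xi|\le R$ and $|Q|\le2R$.

For small $\delta_0$, these bounds keep the solution away from the boundary of (23). The claim follows, and the solution is global and bounded.

Now (10) gives $z\to0$, so $\delta\to0$, and (24) gives $u\to u^*$. Using (10) again, $\frac{d}{dt}z^{-2}\to2c$. Therefore
$$f(x(t))\sim\frac c{10}z^{40}\sim\frac c{10}(2ct)^{-20},$$
which is the first assertion in (9).

**Step 5: The fifth coordinate keeps moving.** The quantity $V_5=v_5/z^{120}$ satisfies $\dot V_5=-(b+O(\delta))V_5+O(1)$, so it is bounded. Since $\dot\xi=-Q/(\alpha\sqrt{V_5})$, we have $|\dot\xi|\ge c_1|Q|$ for some $c_1>0$. By (13), $Q$ is Lipschitz in $t$.

Suppose that the second assertion in (9) fails. Then the oscillation of $\xi$ on $[\tau_j,\tau_j+1]$ tends to zero for some $\tau_j\to\infty$. It follows that $Q\to0$ uniformly on these intervals. Otherwise $Q$ would keep one sign, and stay away from zero, on subintervals of fixed length, and $\xi$ would move by a fixed amount.

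Let $\chi=3\phi_1-2\phi_2$. Pass to a subsequence along which $\xi(\tau_j)\to\xi_\infty$ and $\chi(\tau_j)\to\chi_0$ modulo $2\pi$. Integrating (13) gives
$$\int_{\tau_j}^{\tau_j+h}\eta\,dt\to h\,\xi_\infty\qquad(0\le h\le1).\tag{25}$$

Because $3n_1=2n_2$, the singular terms cancel in $\dot\chi$. Its average is $3B_1-2B_2$, which tends to 1 by (20). So (17) gives $\chi(\tau_j+h)-\chi(\tau_j)\to h$, uniformly on $[0,1]$. Moreover $\langle\eta\rangle=\frac1{16}s_1^{3/2}s_2\cos\chi$. A second use of (17) gives
$$\int_{\tau_j}^{\tau_j+h}\eta\,dt\to\frac{(s_1^*)^{3/2}s_2^*}{16}\big(\sin(\chi_0+h)-\sin\chi_0\big).$$
This is not linear in $h$, which contradicts (25). Hence (9) holds for every solution considered in Step 4.

**Step 6: The initial condition.** It remains to choose $r$ so that (22) holds and solutions with $\mu(1)=0$ enter $\mathcal B$.

Fix $t_1>t_0$ and a small $z_1<z_0$. Define $x^\circ$ and $\mu^\circ$ by the values
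$$t=t_1,\qquad z=z_1,\qquad u=u^*,\qquad \phi_k=\pi/12,\qquad \xi=Q=0.$$
Put $\bar g=\mu^\circ/(1-e^{-a(t_1-1)})$, and consider the affine objective $\ell(x)=f_0(x^\circ)+\bar g\cdot(x-x^\circ)$. Starting from $\mu(1)=0$ and $v_i(1)=\bar v$, Adam for $\ell$ has
$$\mu(t)=(1-e^{-a(t-1)})\bar g,\qquad v_i(t)=e^{-b(t-1)}\bar v+(1-e^{-b(t-1)})\bar g_i^2.$$
As $\bar g_i^2=O(z_1^{78})$, we can choose $\bar v>0$ so that the mean of $v_1(t_1),\dots,v_4(t_1)$ is $z_1^{72}$. The velocity does not depend on $x$, so we can choose $x(1)=\bar x$ such that $x(t_1)=x^\circ$.

At time $t_1$ we then have $V=1$ and $W=O(z_1^3)$. For small $z_1$ this gives $|w_k|<M$, so the state lies in $\mathcal B$. On $[1,t_1]$, the ratios of $v_1,\dots,v_4$ are $1+O(z_1^6)$. Together with $c>0$, this gives $\dot z<0$ on $(1,t_1]$. Finally, $\ell$ decreases along the path, so $\ell\ge f_0(x^\circ)>0$ there. We now keep $z_1$ fixed.

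Let $\ell^+$ be a smooth positive function equal to $\ell$ near this path. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For small $\tau>0$, define
$$\tilde f=f_0+\vartheta\Big(\frac{z-z_1}{\tau}\Big)(\ell^+-f_0).$$
Adam for $\tilde f$ follows the path above until $z=z_1+\tau$. At that moment, its time and state are within $O(\tau)$ of those reached for $\ell$ at $t_1$.

Within distance $O(\tau)$ of $x^\circ$ we have $\ell^+-f_0=O(\tau)$, so $\nabla\tilde f$ is bounded there independently of $\tau$. During a time $O(\tau)$, the quantities $\mu$, $v$ and $\dot x$ therefore change by $O(\tau)$. In particular $\dot z$ stays below a negative constant. The solution thus reaches $z=z_1-\tau$ within time $O(\tau)$, with a change of state $O(\tau)$. Since $\mathcal B$ is open, we can fix $\tau$ so that it is then in $\mathcal B$.

Define $\tilde r=z^{-24}\big(\sqrt{\tilde f/f_0}-1\big)$ for $z>0$, and $\tilde r=0$ for $z\le0$. This function is smooth, it vanishes for $z\le z_1$, and $\tilde f=f_0(1+z^{24}\tilde r)^2$. By the Weierstrass theorem, there is a polynomial $r$ arbitrarily close to $\tilde r$ in $C^1$ on a large ball containing the initial path and the set in (22).

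For a close enough approximation, (22) holds. By continuous dependence, Adam for the polynomial (8) enters $\mathcal B$ with $z<z_1$, for all $(x(1),v(1))$ near $(\bar x,(\bar v,\dots,\bar v))$. Steps 4 and 5 apply to all these solutions.

Lastly, for $K>0$, replacing $(f,\mu,v)$ by $(Kf,K\mu,K^2v)$ leaves $x(t)$ unchanged. Taking $K^2=v_*/\bar v$ completes the proof. ∎

Theorem 2 applies in particular to $\lambda_1=0.67$ and $\lambda_2=0.0067$, the values that [1] derives from Adam's default parameters. The limit points of each trajectory fill a non-trivial segment of global minimizers on the $\xi$-axis. By (6), the linear growth of the length cannot be improved.

The example also fits the hypotheses of [1], which ask for a minimum and a bounded Hessian. Take a smooth compactly supported cutoff $0\le\varphi\le1$ that equals 1 on a large ball. Then $\varphi f+(1-\varphi)\|x\|^2$ satisfies these hypotheses, is coercive, and has the same non-convergent trajectories. Along them the gradient does tend to zero, in agreement with the theorem stated in [1].

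The formula for $C_k$ shows where the oscillation comes from. All three modes are damped, so the equilibrium requires all three $C_k$ to have the same sign. The contribution $p_0n_k^3$ of the cubic term in the objective has mixed signs. So does the contribution $-bP_0n_k/(aV)$, which arises from Adam's second moment estimates while $z$ slides. Only their sum can be positive for every $k$.

Theorem 2 also limits what can be proved for regularized Adam. Replace $\sqrt{v_i}$ by $\sqrt{v_i}+\varepsilon$ in (5), and keep the objective and the initial condition. As $\varepsilon\to0$, the solutions converge to ours on every compact time interval, so their total length tends to infinity. Hence no bound on the length can hold uniformly in $\varepsilon$, even for this one polynomial.

## 4 Conclusion

For the Adam model of [1], convergence of the gradient cannot be strengthened to convergence of the estimate. This holds for polynomial objectives, for an open set of initial conditions, and for every admissible parameter pair. For G-AdaGrad and RMSprop, the strengthening is valid for bounded trajectories on all analytic objectives. Our example is non-convex and has high degree, and its factor $r$ is obtained by approximation. We do not know whether five is the smallest possible dimension, or whether a convex polynomial can behave in the same way. We have not treated discrete-time Adam.
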